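# MEMORY VERSUS LIFETIME OF THE DISTRIBUTED LMS ALGORITHM UNDER A TRANSMIT POWER LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distributed least-mean square (D-LMS) algorithm tolerates link noise, but stores that noise in the multipliers it transmits. For i.i.d. data and small step-sizes, its transmit power is shown to grow linearly whenever the graph joining sensors to bridges has a cycle. We then ask how long an estimator with a given memory can stay within a power budget. A variant with $k\ge2$ exchanges per iteration and $n$ first-order filter sections does so for at least $2^{\gamma^n}$ iterations on every connected network, with a budget and a mean trajectory independent of $n$. For $k=2$, $\gamma=1.839\ldots$ is the tribonacci constant. The base $\gamma$ is optimal for rings of at least $2kp+2$ identical linear time-invariant sensors, where $p$ is the parameter dimension. For a fixed, sufficiently large budget on power and cumulative bias, and no exponentially growing power, lifetime $T$ takes $(p+o(1))\log\log T/\log\gamma$ real states per sensor.

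**Index Terms:** Wireless sensor networks, distributed estimation, LMS algorithm, noisy links, transmit power, filter order.

## 1. INTRODUCTION

Adaptive estimators for wireless sensor networks (WSNs) are meant to run indefinitely, with constant gains and over imperfect links. The D-LMS algorithm of [2] was designed for this purpose, and [1] evaluates its mean-square error (MSE) when the link noise has a given covariance. However, a radio has limited power. A growing message must be scaled down before it is sent, and the noise is scaled up with it at the receiver. Thus an MSE analysis remains meaningful only for as long as the messages stay bounded.

The analysis in [1] follows each sensor's *sum* of multipliers, whereas the messages contain the individual multipliers. We show that the latter perform a random walk along the cycles of the network. At any fixed signal-to-noise ratio (SNR), this walk drives the estimates of a nonzero parameter to infinity (Section 4). The cause is the integrator that makes D-LMS converge in the mean to the global solution. This raises the question studied here: *without slowing convergence, how many iterations of bounded-power operation can a given amount of sensor memory buy?*

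The answer is doubly exponential, and comes in two parts. First, the integrator can be factored into filters that are placed after successive hops. With $k\ge2$ exchanges per iteration, each added first-order section asymptotically multiplies the *logarithm* of the guaranteed lifetime by a generalized Fibonacci constant $\gamma$ (Section 5). Second, no larger factor is possible on a sufficiently long ring of identical linear time-invariant (LTI) sensors, given a fixed bound on the cumulative bias and subexponential power growth. With the single exchange of D-LMS, the lifetime on such a ring is bounded regardless of memory (Section 6).

Integrator modes are a familiar issue in consensus schemes. The algorithm in [3] confines accumulated noise to an auxiliary state, and [4] trades a persistent error for a growing state by interchanging the integrator and the Laplacian. Decaying weights [5] suppress noise at the expense of time invariance. The invariant subspace of the multipliers has been used for privacy in [6], and the estimation error of noisy primal-dual methods is studied in [7], [8]. Our construction borrows two ideas. Splitting an integrator around a noise source is used in private counting [9], where polylogarithmic memory suffices [10]. Interlacing poles and zeros is the classical way to approximate fractional integrators [11]. To our knowledge, the doubly exponential pole spacing and the matching lower bound are new.

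*Notation:* $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\mathbf a\|_{\rm rms}:=(E\|\mathbf a\|^2)^{1/2}$. The symbols $\otimes$, $(\cdot)^\dagger$ and $(\cdot)^*$ denote Kronecker product, pseudo-inverse and conjugate transpose. The unit delay is $z$, and a filter $f(z)=\sum_{t\ge0}f[t]z^t$ acts by convolution on sequences that vanish for $t<0$. The letter $C$ denotes a positive constant that may change from line to line.

## 2. PROBLEM STATEMENT AND D-LMS ALGORITHM

Sensor $j\in\{1,\ldots,J\}$ acquires a regressor $\mathbf h_j(t)\in\mathbb R^p$ and a scalar $x_j(t)$. The network seeks

$$\mathbf s^\star=\arg\min_{\mathbf s}\sum_{j=1}^JE\left[(x_j(t)-\mathbf h_j^T(t)\mathbf s)^2\right].\tag{1}$$

We assume throughout that:

**(a1)** The network data are i.i.d. over time with finite fourth moments, and $\mathbf R_{h_j}:=E[\mathbf h_j\mathbf h_j^T]\succ\mathbf 0$.

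The summands in (1) may have different minimizers, as happens in the spectrum estimation problem of [1]. A leak in the multipliers would then bias the estimates.

Each *bridge* sensor $b$ serves a cluster $\mathcal N_b$, consisting of $b$ and some of its neighbors (all of them in [1]). Let $\mathcal B_j:=\{b:j\in\mathcal N_b\}$. The bipartite graph $\mathcal H$ has one vertex per sensor, one further vertex per bridge, and a link $(j,b)$ whenever $j\in\mathcal N_b$. We take $\mathcal H$ connected. A link is *external* if $j\ne b$.

### 2.1. Link Models

Internal links are noiseless. A vector $\mathbf m$ sent over an external link is received in zero-mean Gaussian noise. All noise vectors are independent of one another and of the data. We consider two cases:

**(a2)** *Fixed noise level.* The noise covariance is $\sigma^2\mathbf I_p$, with $\sigma>0$.

**(a3)** *Fixed SNR.* The noise covariance is $\epsilon\,p^{-1}E\|\mathbf m\|^2\,\mathbf I_p$, with $\epsilon>0$.

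Model (a2) is of the type used in [1]. Model (a3) results when the sender scales its message to meet an average power constraint and the receiver undoes the scaling; the SNR is $1/\epsilon$. The *power* $\mathcal P(t)$ is the sum of $E\|\mathbf m\|^2$ over all messages of iteration $t$, before any scaling.

### 2.2. The D-LMS Algorithm

Let $\mathbf w_j^b$ be the multiplier of [1] divided by the penalty coefficient $c>0$. Recursions (4)–(6) of [1] then read

$$\mathbf u_j^b(t)=\mathbf w_j^b(t-1)+\mathbf s_j(t),\qquad \bar{\mathbf s}_b(t)=\frac1{|\mathcal N_b|}\sum_{j\in\mathcal N_b}\big(\mathbf u_j^b(t)+\bar{\boldsymbol\eta}_j^b(t)\big),\tag{2}$$

$$\mathbf w_j^b(t)=\mathbf u_j^b(t)-\bar{\mathbf s}_b(t)-\boldsymbol\eta_j^b(t),\tag{3}$$

$$\mathbf s_j(t+1)=\mathbf s_j(t)+2\mu\mathbf h_j(t+1)e_j(t+1)-\mu c\sum_{b\in\mathcal B_j}\big[2\mathbf w_j^b(t)-\mathbf w_j^b(t-1)\big].\tag{4}$$

Here $\mu>0$ is the step-size and $e_j(t):=x_j(t)-\mathbf h_j^T(t)\mathbf s_j(t-1)$. The uplink message $\mathbf u_j^b$ suffers noise $\bar{\boldsymbol\eta}_j^b$, and the downlink message $\bar{\mathbf s}_b$ suffers noise $\boldsymbol\eta_j^b$. All recursions in this paper start from zero.

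## 3. ANALYSIS PRELIMINARIES

Symbols without sensor or link indices denote stacked vectors.

### 3.1. The Cycle Subspace

Let $\mathbf G$ copy each sensor's vector onto its links, and let $\mathbf P$ be the orthogonal projector that averages over the links of each bridge. Define

$$\mathbf Q:=\mathbf I-\mathbf P,\qquad\mathbf F:=\mathbf{QG},\qquad\mathbf A:=\mathbf F^T\mathbf F.$$

The matrix $\mathbf A$ is the two-hop Laplacian of [1], and its null space consists of the consensus vectors. Let $\boldsymbol\Pi$ be the orthogonal projector onto its range.

Let $\mathbf Z=[Z_{ef}]\otimes\mathbf I_p$ be the orthogonal projector onto $\{\mathbf w:\mathbf G^T\mathbf w=\mathbf 0,\ \mathbf{Pw}=\mathbf 0\}$. These vectors sum to zero at every vertex of $\mathcal H$, so they form its cycle space. Hence $Z_{ee}>0$ exactly when link $e$ lies on a cycle. Moreover,

$$\mathbf I=\mathbf P+\mathbf F\mathbf F^\dagger+\mathbf Z\tag{5}$$

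is a decomposition into mutually orthogonal projectors.

### 3.2. A Reduced Recursion

Let $\mathbf R(t)$ be block diagonal with blocks $\mathbf h_j(t)\mathbf h_j^T(t)$, and let $\mathbf r(t)$ stack the vectors $\mathbf h_j(t)x_j(t)$. Both algorithms studied below reduce to

$$\begin{aligned}\boldsymbol\lambda(t)&=\boldsymbol\lambda(t-1)+\mathbf A^k\mathbf s(t)+\boldsymbol\nu(t),\\ \mathbf s(t+1)&=\mathbf s(t)+2\mu[\mathbf r(t+1)-\mathbf R(t+1)\mathbf s(t)]-\mu c[2\boldsymbol\lambda(t)-\boldsymbol\lambda(t-1)]+\boldsymbol\xi(t),\end{aligned}\tag{6}$$

where $\boldsymbol\lambda$ and $\boldsymbol\nu$ lie in the range of $\mathbf A$. The integer $k$ is the number of exchanges per iteration, and equals 1 for D-LMS. We take the step-size small enough that:

**(a4)** $2\mu c\|\mathbf A\|^k\le1$, and $2\mu E[\|\mathbf h_j\|^2\mathbf h_j\mathbf h_j^T]\prec\mathbf R_{h_j}$ for all $j$.

The following lemma uses a standard primal-dual metric [12]; see Appendix A.

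**Lemma 1:** *Under (a1) and (a4), the homogeneous part of (6) is exponentially mean-square stable. If $\boldsymbol\nu=\boldsymbol\xi=\mathbf 0$, then $\mathbf s$ and $\boldsymbol\lambda$ are bounded in mean square and $E[\mathbf s_j(t)]\to\mathbf s^\star$ geometrically. Inputs $\boldsymbol\nu,\boldsymbol\xi$ that are independent of the data change $(\mathbf s(t+1),\boldsymbol\lambda(t))$ by at most $C\max_{\tau\le t}(\|\boldsymbol\nu(\tau)\|_{\rm rms}+\|\boldsymbol\xi(\tau)\|_{\rm rms})$ in rms norm.*

## 4. TRANSMIT POWER OF D-LMS

With $\boldsymbol\psi:=\mathbf P\bar{\boldsymbol\eta}+\boldsymbol\eta$, equations (2)–(3) give

$$\mathbf w(t)=\mathbf Q\mathbf w(t-1)+\mathbf F\mathbf s(t)-\boldsymbol\psi(t).$$

Therefore $\mathbf s$ and $\boldsymbol\lambda:=\mathbf F^T\mathbf w$ satisfy (6) with $k=1$, $\boldsymbol\nu=-\mathbf F^T\boldsymbol\psi$ and $\boldsymbol\xi=\mu c(2-z)\mathbf G^T\mathbf P\boldsymbol\psi$. Applying (5),

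$$\mathbf w(t)=-\mathbf P\boldsymbol\psi(t)+(\mathbf F^T)^\dagger\boldsymbol\lambda(t)-\mathbf Z\sum_{\tau\le t}\boldsymbol\eta(\tau).\tag{7}$$

Since $\mathbf G^T\mathbf Z=\mathbf 0$, the last term is absent from the state analyzed in [1]. It is nevertheless transmitted, with the following consequences (Appendix B).

**Proposition 1:** *Under (a1), (a2) and (a4), the uplink message on link $e$ satisfies*

$$E\|\mathbf u_e(t)\|^2=p\sigma^2t\sum_{f\text{ external}}Z_{ef}^2+O(\sqrt t).$$

*The power of D-LMS is bounded if $\mathcal H$ is a tree, and grows linearly otherwise.*

**Proposition 2:** *Assume (a1), (a3), (a4) and $\mathbf s^\star\ne\mathbf 0$. Let $(j,b)$ be an external link on a cycle of $\mathcal H$. For every $\epsilon>0$, $E\|\mathbf s_j(t)-\mathbf s^\star\|^2$ grows exponentially, and $\|\mathbf s_j(t)\|\to\infty$ almost surely.*

**Remark 1** A cycle arises as soon as two clusters share two sensors. The growth exponent guaranteed by the proof is of order $\epsilon^2$, so the divergence may not be visible in short runs at high SNR.

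## 5. SPLIT-INTEGRATOR D-LMS

### 5.1. The Algorithm

Fix $k\ge2$ and scalar filters $f_1,\ldots,f_{2k}$ whose product is $1/(1-z)$. Each iteration starts from $\mathbf o^0(t):=\mathbf s(t)$ and performs $k$ exchanges:

$$\mathbf w^\ell=f_{2\ell-1}\,\mathbf Q(\mathbf G\mathbf o^{\ell-1}+\bar{\boldsymbol\eta}^\ell),\qquad\mathbf o^\ell=f_{2\ell}\,\mathbf G^T(\mathbf w^\ell+\boldsymbol\eta^\ell),\qquad\ell=1,\ldots,k.\tag{8}$$

In words, sensor $j$ sends $\mathbf o_j^{\ell-1}$ to its bridges. Each bridge subtracts the cluster average from the vectors it received, filters each difference, and returns it to the corresponding sensor. The sensor adds the replies and filters their sum. After the last exchange it updates

$$\mathbf s_j(t+1)=\mathbf s_j(t)+2\mu\mathbf h_j(t+1)e_j(t+1)-\mu c\big[2\mathbf o_j^k(t)-\mathbf o_j^k(t-1)\big].\tag{9}$$

Each exchange uses one $p$-vector per link and direction, as D-LMS does, although the replies now differ across recipients.

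A disagreement among the estimates passes through all $2k$ filters, and hence through an integrator. Noise in the cycle or consensus subspace is annihilated at the next hop, and so is amplified by only one filter. It remains to give every filter a small noise gain.

### 5.2. Filter Design

Let $\gamma\in(1,2)$ be the root of

$$\gamma^{2k-1}=\gamma^{2k-2}+\cdots+\gamma+1.\tag{10}$$

Put $\alpha_i:=\gamma^i+i$ for $i\ge1$ and $\alpha_i:=0$ for $i\le0$. Define the increasing sequence $\beta_i:=\alpha_i+\alpha_{i-1}+\cdots+\alpha_{i-2k+1}$, $i\ge0$.

Given the number of sections $n\ge1$, set $\delta_i:=2^{-\beta_i}$ for $0\le i<n$, and $\delta_n:=0$. The sections are assigned to the filters cyclically:

$$g_i(z):=\frac{1-(1-\delta_{i-1})z}{1-(1-\delta_i)z},\qquad f_\ell:=\prod_{\substack{1\le i\le n\\ i\equiv\ell\ ({\rm mod}\ 2k)}}g_i.\tag{11}$$

Since $\delta_0=1$, the product of all the sections telescopes to $1/(1-z)$. Section $i$ acts as an integrator between the frequencies $\delta_{i-1}$ and $\delta_i$, after which the next filter takes over. Let

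$$T_n:=2^{\beta_n}\ge2^{\gamma^n}.$$

**Lemma 2:** *For every $\ell$, the coefficients of $1/f_\ell$ have absolute sum at most 2, and*

$$\sum_{\tau\le t}f_\ell[\tau]^2\le C(1+t/T_n)\quad\text{for all }t\ge0,$$

*where $C$ depends only on $k$.*

### 5.3. Lifetime

Lemma 2 and the next proposition are proved in Appendix C.

**Proposition 3:** *Under (a1) and (a4), algorithm (8)–(11) has the following properties on every connected $\mathcal H$. The constants $C$ and $\epsilon_0>0$ do not depend on $n$.*

*(i) With ideal links, its estimates obey (6) with $\boldsymbol\nu=\boldsymbol\xi=\mathbf 0$, and so do not depend on $n$. Link noise does not change their mean, which converges geometrically to $\mathbf s^\star$.*

*(ii) Under (a2), $\mathcal P(t)+E\|\mathbf s(t)\|^2\le C[1+\sigma^2(1+t/T_n)]$ for all $t$.*

*(iii) Under (a3) with $\epsilon\le\epsilon_0$, and for all $t\le T_n$, we have $\mathcal P(t)\le C$, and the estimates differ from the ideal-link ones by at most $C\epsilon$ in mean square.*

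**Remark 2** Replacing $\mathbf A$ by $\mathbf A^k$ can slow the transient on poorly connected networks. This cost is paid once: increasing $n$ changes neither the mean trajectory nor the SNR threshold $1/\epsilon_0$.

## 6. OPTIMAL MEMORY ON A RING

We now compare this design with arbitrary linear processing. Consider an oriented ring of $J$ sensors. Sensor $j$ is fed a constant vector $\mathbf d_j\in\mathbb R^p$ from time 0 onward, and must estimate the average $\bar{\mathbf d}$.

A *ring rule of order $m$ and width $k$* is an LTI system with $m$ real states, run by every sensor from a zero initial state. It may be designed for the given $J$. In each iteration it sends a total of $N:=2kp$ real numbers to its two neighbors, in a fixed sequence of slots. Each number is a linear function of the state, the input, and the numbers received in earlier slots of that iteration. The estimate and the next state are linear functions of the state, the input, and all numbers received in the iteration.

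This model includes the mean recursions of both algorithms above, with clusters $\mathcal N_j=\{j-1,j\}$, covariances $\mathbf R_{h_j}=\mathbf I_p$, and $\mathbf d_j=E[\mathbf h_jx_j]$. By Jensen's inequality, averaging over the data can only lower the power.

Given a budget $K$, a rule *has lifetime $T$* if:

**(r1)** With ideal links, $\sum_{t\ge0}\|\mathbf s(t)-\mathbf 1_J\otimes\bar{\mathbf d}\|\le K\|\mathbf d\|$ for every $\mathbf d$.

**(r2)** With $\mathbf d=\mathbf 0$ and independent unit-variance noise on every received number, $\mathcal P(t)\le K$ for $t\le T$.

**(r3)** In the setting of (r2), $\mathcal P(t)$ grows subexponentially as $t\to\infty$.

Condition (r1) requires convergence to the exact answer, and prevents a rule from gaining lifetime by slowing down. The first result explains why one exchange is not enough.

**Proposition 4:** *Let $k=1$ and $J\ge2p+2$. If a ring rule of any order satisfies (r1) and (r2), then $T$ is bounded by a constant depending only on $J$, $p$ and $K$.*

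For $k\ge2$, let $T_K(m)$ be the supremum of the lifetimes of rules of width $k$ and order at most $m$. The following is the main result. Both propositions are proved in Appendix D.

**Proposition 5:** *Let $k\ge2$ and $J\ge2kp+2$, and let $\gamma$ solve (10). There is a $K_0$ such that, for every $K\ge K_0$ and all $m\ge3p$,*

$$C_1\gamma^{m/p}\le\log T_K(m)\le C_2\gamma^{m/p}\log m,\tag{12}$$

*where $C_1,C_2>0$ depend only on $J,k,p,K$. The lower bound is attained by (8)–(11).*

**Corollary 1:** *Under the conditions of Proposition 5, the least order of a rule with lifetime $T$ is*

$$(p+o(1))\frac{\log\log T}{\log\gamma},\qquad T\to\infty.$$

For $k=2$ this is about $1.14\,p\log_2\log_2T$. Since $\gamma<2$ for all $k$, two exchanges asymptotically need at most 14% more memory than any larger fixed number of exchanges.

## 7. NUMERICAL EXAMPLE

The table evaluates the design for $k=2$. Its last row bounds the contribution of section $i$ to the $\ell^2$ norm of its filter over the horizon $T_n$ (Appendix C).

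| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\beta_i$ | 2.84 | 8.22 | 17.44 | 32.89 | 56.10 |
| $T_i$ | 7 | $3\times10^2$ | $1.8\times10^5$ | $8\times10^9$ | $8\times10^{16}$ |
| $2^{\alpha_i-\beta_i/2}$ | 2.68 | 2.41 | 1.41 | 0.50 | 0.25 |

With $n=4$, each filter is a single first-order section. Its noise gain $\sum_{\tau\le t}f_\ell[\tau]^2$ stays below $(1+2.68)^2<14$ for about $8\times10^9$ iterations. A fifth section keeps all gains below 16 for about $8\times10^{16}$ iterations. By comparison, the D-LMS integrator has noise gain $t+1$.

## 8. CONCLUDING REMARKS

The robustness of D-LMS to link noise relies on growing transmit power whenever its sensor-bridge graph has a cycle. Spreading the integrator over two or more exchanges postpones this growth for a time that is doubly exponential in the filter order. On rings of identical LTI sensors, the base of the inner exponential is optimal.

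Memory was counted in real states, and the slowest poles in (11) need on the order of $\log T$ bits of precision. The converse does not cover nonlinear or time-varying rules, or sensors with different roles, such as those that have agreed on a spanning tree. Whether the factor $\log m$ in (12) can be removed is left open.

## A. PROOF OF LEMMA 1

First set $\mathbf r=\boldsymbol\nu=\boldsymbol\xi=\mathbf 0$ and allow an arbitrary initial state. Put $\kappa:=\mu c$ and $\mathbf L:=\mathbf A^{k/2}$, and write $\boldsymbol\lambda=\mathbf L\mathbf q$ with $\mathbf q$ in the range of $\mathbf A$. On pairs $\boldsymbol\chi=(\mathbf s,\mathbf q)$, use the inner product with norm

$$\|\boldsymbol\chi\|_\star^2:=\|\mathbf s\|^2+2\kappa\mathbf q^T\mathbf L\mathbf s+\kappa\|\mathbf q\|^2\ge\tfrac12\|\mathbf s\|^2+\kappa\|\mathbf q+\mathbf L\mathbf s\|^2.$$

The inequality follows from (a4).

Let $\boldsymbol\chi(t):=(\mathbf s(t),\mathbf q(t-1))$, let $\Delta$ denote the forward difference, and put $\mathbf g:=2\mu\mathbf R(t+1)\mathbf s(t)$. Substituting (6) gives $\langle\boldsymbol\chi(t+1),\Delta\boldsymbol\chi\rangle_\star=-\mathbf s^T(t+1)\mathbf g$. Hence

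$$\Delta\|\boldsymbol\chi\|_\star^2=-2\mathbf s^T(t)\mathbf g-2(\Delta\mathbf s)^T\mathbf g-\|\Delta\boldsymbol\chi\|_\star^2\le-2\mathbf s^T(t)\mathbf g+2\|\mathbf g\|^2.$$

The conditional mean of the right side is $-4\mu\,\mathbf s^T(t)\big(E[\mathbf R]-2\mu E[\mathbf R^2]\big)\mathbf s(t)$, a negative definite form by (a4). Thus $\sum_tE\|\mathbf s(t)\|^2\le C\|\boldsymbol\chi(0)\|^2$. The same bound holds for $\mathbf q$, because $\kappa\mathbf L\mathbf q(t)=-\Delta\mathbf s-\mathbf g-\kappa\mathbf L^2\mathbf s(t)$.

The quadratic form $\mathcal V(\boldsymbol\chi(0)):=\sum_tE\|\boldsymbol\chi(t)\|^2$ is therefore finite. It satisfies

$$E[\mathcal V(\boldsymbol\chi(1))]=\mathcal V(\boldsymbol\chi(0))-\|\boldsymbol\chi(0)\|^2\le(1-1/C)\,\mathcal V(\boldsymbol\chi(0)),$$

which proves exponential stability.

Each input in (6) is independent of later data. Superposition and Minkowski's inequality now give the rms bounds. By Jensen's inequality the mean recursion is also stable. At its fixed point, $\mathbf s$ is a consensus vector and $E[\mathbf r]-E[\mathbf R]\mathbf s$ sums to zero over the sensors. These are the normal equations of (1).

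The argument applies equally to the constant data $\mathbf R(t)=\mathbf I$, $\mathbf r(t)=\mathbf d$, with the second condition in (a4) replaced by $2\mu<1$. ∎

## B. PROOFS OF PROPOSITIONS 1 AND 2

*Proposition 1.* By Lemma 1 and (7), $\mathbf u(t+1)$ equals $-\mathbf Z\sum_{\tau\le t}\boldsymbol\eta(\tau)$ plus a term bounded in rms norm. This gives the formula. The downlink messages are bounded because $\mathbf{PZ}=\mathbf 0$. If $\mathcal H$ is a tree, then $\mathbf Z=\mathbf 0$. Otherwise some external link $e$ lies on a cycle, since the internal links form a matching, and for this link $Z_{ee}>0$. ∎

*Proposition 2.* Write $e=(j,b)$, $U(t):=E\|\mathbf u_e(t)\|^2$ and $D(t):=E\|\bar{\mathbf s}_b(t)\|^2$. The noise $\bar{\boldsymbol\eta}_e(t)$ is independent of the other terms in (2), so

$$D(t)\ge\epsilon\,U(t)/|\mathcal N_b|^2.\tag{13}$$

The conditional expectation of the algorithm's variables, given all link noise, obeys the mean recursion. Let $\boldsymbol\Gamma[i]$ be the impulse response of that recursion from $\boldsymbol\eta_e$ to $\mathbf u_e$. By Lemma 1 and (7), $\boldsymbol\Gamma[i]\to-Z_{ee}\mathbf I_p$. Choose $i_0\ge1$ such that $\|\boldsymbol\Gamma[i]\|_F^2\ge pZ_{ee}^2/2$ for $i\ge i_0$.

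Put $\Sigma(t):=\sum_{\tau\le t}D(\tau)$. Jensen's inequality and the independence of the noise vectors yield

$$U(t)\ge\sum_{\tau\le t}\|\boldsymbol\Gamma[t-\tau]\|_F^2\,\frac{\epsilon D(\tau)}p\ge\frac{\epsilon Z_{ee}^2}2\,\Sigma(t-i_0).$$

Together with (13), this gives $D(t)\ge a\,\Sigma(t-i_0)$, where $a:=\epsilon^2Z_{ee}^2/(2|\mathcal N_b|^2)$. Hence $\Sigma(t+i_0)\ge(1+a)\Sigma(t)$. Since $E[\bar{\mathbf s}_b(t)]\to\mathbf s^\star\ne\mathbf 0$, the sum $\Sigma$ is eventually positive, and $D(t)$ grows exponentially.

By (3)–(4), $\mathbf s_j(t+1)$ is the sum of $2\mu c\,\boldsymbol\eta_e(t)$ and an independent vector. Its mean-square deviation is therefore at least $4\mu^2c^2\epsilon D(t)$. The Gaussian density bound gives $\Pr\{\|\mathbf s_j(t+1)\|\le D(t)^{1/4}\}\le CD(t)^{-1/4}$ for large $t$. These probabilities are summable, and the Borel–Cantelli lemma completes the proof. ∎

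## C. PROOFS OF LEMMA 2 AND PROPOSITION 3

*Lemma 2.* Let $i,i'$ range over the sections of $f_\ell$. Partial fractions give

$$\frac1{f_\ell}=1-\sum_i\frac{b_iz}{1-(1-\delta_{i-1})z},\qquad b_i=(\delta_{i-1}-\delta_i)\prod_{i'\ne i}\frac{\delta_{i'}-\delta_{i-1}}{\delta_{i'-1}-\delta_{i-1}}.$$

The intervals $[\delta_i,\delta_{i-1}]$ are disjoint, so every $b_i$ is positive. Thus all coefficients of $1/f_\ell$ after the first are nonpositive. Since $1/f_\ell$ is nonnegative at $z=1$, their absolute sum is at most 1. This proves the first claim.

Next, let $\pi_i$ be the product of the sections of $f_\ell$ that precede $i$, so that $f_\ell=1+\sum_i\pi_i(g_i-1)$. Each $g_i$ has nonnegative coefficients. For $i<n$, they sum to $2^{\beta_i-\beta_{i-1}}=2^{\alpha_i-\alpha_{i-2k}}$. Hence the coefficients of $\pi_i$ are nonnegative and sum to $2^{\alpha_{i-2k}}$.

The coefficients of $g_i-1$ are $(\delta_{i-1}-\delta_i)(1-\delta_i)^{\tau-1}$ for $\tau\ge1$. Their $\ell^2$ norm is at most $\delta_{i-1}/\sqrt{\delta_i}$ when $i<n$. When $i=n$, the norm over $\tau\le t$ is $\delta_{n-1}\sqrt t$. Young's inequality and the identity $\alpha_{i-2k}-\beta_{i-1}=\alpha_i-\beta_i$ bound the norm of the $i$-th term by

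$$2^{\alpha_i-\beta_i/2}\quad(i<n),\qquad 2^{\alpha_n-\beta_n/2}\sqrt{t/T_n}\quad(i=n).$$

For $i\ge2k$, equation (10) cancels the exponential terms and leaves

$$2\alpha_i-\beta_i=k(2k-1)-(2k-2)i.$$

Since $k\ge2$, the series $\sum_{i\ge1}2^{\alpha_i-\beta_i/2}$ converges, and the second claim follows. ∎

*Proposition 3.* Put $y_i:=1/f_i$. Since $\mathbf w^\ell=\mathbf Q\mathbf w^\ell$, equation (8) implies

$$\mathbf Z\mathbf w^\ell=f_{2\ell-1}\mathbf Z\bar{\boldsymbol\eta}^\ell,\qquad(\mathbf I-\boldsymbol\Pi)\mathbf o^\ell=f_{2\ell}(\mathbf I-\boldsymbol\Pi)\mathbf G^T\boldsymbol\eta^\ell,\tag{14}$$

$$y_{2\ell-1}y_{2\ell}\boldsymbol\Pi\mathbf o^\ell=\mathbf A\mathbf o^{\ell-1}+\boldsymbol\nu^\ell,\qquad\boldsymbol\nu^\ell:=\mathbf F^T\bar{\boldsymbol\eta}^\ell+y_{2\ell-1}\boldsymbol\Pi\mathbf G^T\boldsymbol\eta^\ell.\tag{15}$$

Chain (15) over $\ell$ and use $y_1\cdots y_{2k}=1-z$. Then $\mathbf s$ and $\boldsymbol\lambda:=\boldsymbol\Pi\mathbf o^k$ satisfy (6) with

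$$\boldsymbol\nu=\sum_{\ell=1}^ky_1\cdots y_{2\ell-2}\,\mathbf A^{k-\ell}\boldsymbol\nu^\ell,\qquad\boldsymbol\xi=-\mu c(2-z)(\mathbf I-\boldsymbol\Pi)\mathbf o^k.$$

Both inputs are zero-mean functions of the link noise alone. Lemma 1 proves (i).

Let $\bar\sigma^2(t)$ be the largest noise variance up to time $t$, and define the nondecreasing function $\Omega(t):=\bar\sigma(t)\sqrt{1+t/T_n}$. By Lemma 2 and independence over time, the signals in (14) have rms norm at most $C\Omega(t)$. So do $\boldsymbol\nu^\ell$, $\boldsymbol\nu$ and $\boldsymbol\xi$, because each $y_i$ has absolute sum at most 2. By Lemma 1, $\mathbf s$ and $\boldsymbol\lambda$ are within $C\Omega(t)$ of their ideal-link values.

Call a signal *controlled* if its rms norm is at most $C(1+\Omega(t))$. We have shown that $\mathbf s$ and $\mathbf o^k$ are controlled. If $\mathbf o^\ell$ is controlled and $\ell\ge2$, then (15) controls $\boldsymbol\Pi\mathbf o^{\ell-1}$ and (14) controls the remaining component. Hence every $\mathbf o^\ell$ is controlled.

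It follows that $\mathbf F^T\mathbf w^\ell=y_{2\ell}\mathbf o^\ell-\mathbf G^T\boldsymbol\eta^\ell$ is controlled. By (5) and (14), so is $\mathbf w^\ell$. Thus

$$\mathcal P(t)+E\|\mathbf s(t)\|^2\le C(1+\Omega^2(t)),$$

which is (ii).

Under (a3), let $M:=\max_{t\le T_n}\mathcal P(t)$. This is finite by induction over the transmissions. For $t\le T_n$ we have $\Omega^2(t)\le2\epsilon M$, so $M\le C(1+2\epsilon M)$. If $\epsilon\le1/(4C)$, then $M\le2C$ and $\Omega^2(t)\le4C\epsilon$. This proves (iii). ∎

## D. PROOFS OF PROPOSITIONS 4 AND 5

Constants here depend only on $J,k,p,K$. For the upper bounds we may assume that $T$ is a sufficiently large integer.

### D.1. A Determinant Identity

Let $\omega^J=1$. If the input and noise at sensor $j$ are $\omega^j$ times those at sensor 0, the same holds for every signal. In this Fourier mode, a sensor that sends $\mathbf m\in\mathbb C^N$ receives $(\mathbf I+\mathbf E_\omega)\mathbf m$ plus noise. The matrix $\mathbf E_\omega$ is diagonal, with entries $\omega^{-1}-1$ or $\omega-1$ according to the direction of transmission.

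In mode $\omega=1$, write the closed-loop maps from input $\mathbf d$ and noise $\boldsymbol\eta$ as

$$\mathbf m=\mathbf U(z)\mathbf d+\mathbf V(z)\boldsymbol\eta,\qquad\mathbf s=\mathbf S(z)\mathbf d+\mathbf W(z)\boldsymbol\eta.$$

The function $\mathbf V$ has a realization with $m$ states, and $\mathbf V(0)$ is strictly triangular in the slot order. The discrete Fourier transform is unitary, so $\mathcal P(t)\ge\sum_{\tau\le t}\|\mathbf V[\tau]\|_F^2$ in the setting of (r2). In particular,

$$\sum_{t\le T}\|\mathbf V[t]\|_F^2\le K.\tag{16}$$

The noiseless mode $\omega$ is mode 1 with $\boldsymbol\eta=\mathbf E_\omega\mathbf m$. Its input-to-estimate map is therefore

$$\mathbf S_\omega=\mathbf S+\mathbf W\mathbf E_\omega(\mathbf I-\mathbf V\mathbf E_\omega)^{-1}\mathbf U.$$

By (r1), the step response in mode 1 converges summably to $\mathbf I_p$, and those in the other modes converge summably to zero. Hence, for $|z|<1$,

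$$\|\mathbf S(z)-\mathbf I_p\|\le C|1-z|,\qquad\|\mathbf S_\omega(z)\|\le C|1-z|\quad(\omega\ne1).\tag{17}$$

The Schur complement formula gives

$$\det(\mathbf I-\mathbf V\mathbf E_\omega)\det\mathbf S_\omega=\det\begin{bmatrix}\mathbf I-\mathbf V\mathbf E_\omega&\mathbf U\\-\mathbf W\mathbf E_\omega&\mathbf S\end{bmatrix}.$$

Each of the first $N$ columns on the right is affine in $\omega$ or in $\omega^{-1}$. The right side is thus a Laurent polynomial in $\omega$ whose exponents lie in an interval of length $N$.

Since $J\ge N+2$, there are distinct $J$-th roots of unity $\omega_0,\ldots,\omega_N$ other than 1. Lagrange interpolation at $\omega=1$ yields constants $c_i$ such that, as power series in $z$,

$$\det\mathbf S=\sum_{i=0}^Nc_i\det\mathbf S_{\omega_i}\det(\mathbf I-\mathbf V\mathbf E_{\omega_i}).\tag{18}$$

Under (r3), $\mathbf V$ converges in the open unit disc. Then (17)–(18) give a constant $\delta_\star>0$ such that

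$$\max_i\big|\det(\mathbf I-\mathbf V(1-\delta)\mathbf E_{\omega_i})\big|\ge\delta^{-p}/C,\qquad0<\delta\le\delta_\star.\tag{19}$$

### D.2. Proof of Proposition 4

Here (r3) is not assumed. Let $\mathbf V_T$ be $\mathbf V$ truncated after degree $T$. With $\mathbf V_T$ in place of $\mathbf V$, the two sides of (18) differ by a function that vanishes to order $T+1$ at the origin. By (16)–(17), that function is bounded by $CT^{N/2}$ in the unit disc. Schwarz's lemma bounds it by $CT^{N/2}|z|^{T+1}$.

Consequently, (19) holds for $\mathbf V_T$ when $T^{-1/2}\le\delta\le\delta_\star$. Since $N=2p$, this forces $1+\|\mathbf V_T(1-\delta)\|_F^2\ge1/(C\delta)$. Integrating over $\delta$, and applying Hilbert's inequality and (16), gives

$$\frac{\log T}C-C\le\int_0^1\|\mathbf V_T(z)\|_F^2\,dz=\sum_{t,\tau\le T}\frac{{\rm tr}(\mathbf V[t]^T\mathbf V[\tau])}{t+\tau+1}\le\pi K.\qquad∎$$

### D.3. Proof of Proposition 5

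*Lower bound.* Run (8)–(11) with $\mathcal N_j=\{j-1,j\}$, $\mathbf R(t)=\mathbf I$, $\mathbf r(t)=\mathbf d$, $\mu=1/4$, and $c$ small enough for (a4). This is a ring rule of width $k$.

The two multipliers at a bridge are negatives of each other, so only one needs to be stored. Each section thus takes $p$ states per sensor, and $\mathbf s_j(t)$ and $\mathbf o_j^k(t-1)$ take $2p$ more. The order is $p(n+2)$.

The proof of Proposition 3 gives (r1)–(r3) with $T=T_n$ and a budget $K_0$ independent of $n$. Taking $n=\lfloor m/p\rfloor-2$ proves the lower bound.

*Upper bound.* We may assume $m\le\log T$, since otherwise the bound is immediate.

**Step 1: a bounded realization.** By (r3), each entry of $\mathbf V$ is a polynomial of degree at most $m$, divided by a product of at most $m$ factors $1-az$ with $|a|\le1$. By (16), the numerator coefficients are at most $2^m\sqrt K$ in modulus. Hence $\|\mathbf V[t]\|_F\le C(4t+4)^m$ for all $t$.

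Put $\rho:=1-T^{-1/2}$. As $m\le\log T$, we have $\sum_{t>T}\rho^{2t}\|\mathbf V[t]\|_F^2\le1$ for large $T$. The coefficients of $\mathbf V(\rho z)$ therefore have total energy at most $K+1$.

Take a minimal realization

$$\mathbf V(\rho z)=\mathbf D+z\mathbf C(\mathbf I-z\boldsymbol\Phi)^{-1}\mathbf B.$$

It is stable and has order at most $m$. Choose coordinates in which the observability Gramian is the identity, and then apply a unitary change that makes $\boldsymbol\Phi$ upper triangular, with diagonal entries $a_l$. This is the usual orthonormal realization; see [13]. It satisfies

$$\boldsymbol\Phi^*\boldsymbol\Phi+\mathbf C^*\mathbf C=\mathbf I,\qquad\|\mathbf D\|_F^2+\|\mathbf B\|_F^2\le K+1.$$

**Step 2: the contribution of one pole.** Let $z=1-\delta\in(0,1)$, and let $\mathbf v$ be column $l$ of $(\mathbf I-z\boldsymbol\Phi)^{-1}$. Then $v_i=0$ for $i>l$, and $v_l=1/(1-a_lz)$. Also $(\boldsymbol\Phi\mathbf v)_l=a_lv_l$, while $(\boldsymbol\Phi\mathbf v)_i=v_i/z$ for $i<l$. Therefore

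$$\|\mathbf C\mathbf v\|^2=\|\mathbf v\|^2-\|\boldsymbol\Phi\mathbf v\|^2\le\frac{1-|a_l|^2}{|1-a_lz|^2}\le\frac{8|1-a_l|}{\max(\delta,|1-a_l|)^2}.$$

The last inequality uses $|1-a_lz|\ge\delta$ and $|1-a_lz|\ge|1-a_l|-\delta$.

Write $\delta=e^{-\theta}$ and $\theta_l:=\max(0,-\log|1-a_l|)$. The bound becomes

$$\|\mathbf C\mathbf v\|\le C\exp\big((\theta-|\theta-\theta_l|)/2\big).\tag{20}$$

**Step 3: poles are needed at every scale.** Adjoin $N$ extra points $\theta_l=0$, one for each column of $\mathbf I-\mathbf D\mathbf E_\omega$. Then $\mathbf I-\mathbf V(\rho z)\mathbf E_\omega$ is a sum of at most $m+N$ matrices of rank at most one, each with norm bounded as in (20).

Let $\mathcal D(\theta)$ be the sum of the distances from $\theta$ to its $N$ nearest points $\theta_l$, counted with multiplicity. The Cauchy–Binet formula and Hadamard's inequality give

$$\big|\det(\mathbf I-\mathbf V(\rho z)\mathbf E_\omega)\big|\le C(m+N)^N\exp\big((N\theta-\mathcal D(\theta))/2\big).$$

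For $\theta\le L:=\frac12\log T$, we have $1-\rho z\le2e^{-\theta}$. Comparison with (19) yields

$$\mathcal D(\theta)\le(N-2p)\theta+\Lambda,\qquad0\le\theta\le L,\tag{21}$$

where $\Lambda:=C\log(m+2)$. For the bounded range of $\theta$ not covered by (19), inequality (21) follows from $\mathcal D(\theta)\le N\theta$.

**Step 4: a Fibonacci-type inequality.** Move every point larger than $L$ to $L$. Add points at zero until the number of points is a multiple of $p$. Neither operation increases $\mathcal D$ on $[0,L]$, so (21) persists.

Sort the points and group them into consecutive blocks of $p$, with sums $Y_1\le\cdots\le Y_q$. Then $q\le m/p+2k+1$, and $Y_1=\cdots=Y_{2k}=0$.

For $i\ge2k$, consider the $N$ points in blocks $i-2k+1,\ldots,i$. Let $\theta$ be the midpoint of the smallest and largest of them. They form a set of $N$ nearest points to $\theta$. Bound $|\theta-\theta_l|$ from below by $\theta_l-\theta$ in the top block, and by $\theta-\theta_l$ in the others. This gives

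$$\mathcal D(\theta)\ge Y_i-(Y_{i-1}+\cdots+Y_{i-2k+1})+(N-2p)\theta.$$

The terms in $\theta$ cancel against those in (21), leaving

$$Y_i\le Y_{i-1}+\cdots+Y_{i-2k+1}+\Lambda.$$

Since $2k-1\ge2$, induction with (10) gives $Y_i+\Lambda\le\Lambda\gamma^i$ for all $i$.

Finally, apply (21) at $\theta=L$, where the nearest points are the $N$ largest ones:

$$2pL\le Y_q+\cdots+Y_{q-2k+1}+\Lambda\le2k\Lambda\gamma^q.$$

Thus $\log T\le C\gamma^{m/p}\log(m+2)$, which proves (12). Taking logarithms in (12) gives Corollary 1. ∎

## E. REFERENCES

[1] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Closed-form MSE performance of the distributed LMS algorithm," in *Proc. IEEE DSP Workshop*, 2009.

[2] I. D. Schizas, G. Mateos, and G. B. Giannakis, "Distributed LMS for consensus-based in-network adaptive processing," *IEEE Trans. on Signal Processing*, vol. 57, no. 6, 2009.

[3] J. Wang and N. Elia, "Distributed averaging algorithms resilient to communication noise and dropouts," *IEEE Trans. on Signal Processing*, vol. 61, 2013.

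[4] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959, 2021.

[5] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Link failures and channel noise," arXiv:0711.3915, 2007.

[6] Q. Li, R. Heusdens, and M. G. Christensen, "Privacy-preserving distributed optimization via subspace perturbation: A general framework," *IEEE Trans. on Signal Processing*, vol. 68, 2020.

[7] Z. J. Towfic and A. H. Sayed, "Stability and performance limits of adaptive primal-dual networks," arXiv:1408.3693, 2014.

[8] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," arXiv:1803.02182, 2018.

[9] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation using completely bounded norms," arXiv:2202.11205, 2022.

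[10] K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, and A. Thakurta, "Efficient and near-optimal noise generation for streaming differential privacy," in *Proc. IEEE FOCS*, 2024.

[11] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Trans. on Circuits and Systems I*, vol. 47, 2000.

[12] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sciences*, vol. 5, 2012.

[13] B. Ninness and F. Gustafsson, "A unifying construction of orthonormal bases for system identification," *IEEE Trans. on Automatic Control*, vol. 42, 1997.
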